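# The strong consistency dimension and randomized learning from equivalence queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Castro, Guijarro and Simon proved that a class of $N$ concepts with strong consistency dimension $d$ needs between $d$ and about $d\ln N$ equivalence queries. Their lower bound concerns deterministic learners facing an adversary. We extend the theorem to randomized learners whose counterexamples are uniform on an unknown subdomain. The extension holds for every hypothesis class, has an asymptotically exact dependence on the confidence, and settles the problem left open in their paper. We then show that $R$ randomized queries can always be replaced by $O(R^2\log R)$ deterministic ones, and $Q$ quantum queries by $O(Q^3\log Q)$. Both bounds are optimal up to constant factors. The exponent 2 remains optimal when the hypotheses must come from the target class.

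## 1 Introduction

In Angluin's model of learning from equivalence queries [2], a learner looks for an unknown member of a concept class $\mathcal C$ by proposing hypotheses from a class $\mathcal H\supseteq\mathcal C$. A teacher either answers YES or returns a counterexample. Let LC be the number of queries that the best deterministic learner needs against the worst teacher. Polynomial bounds on LC were first characterized through approximate fingerprints [3, 17]. Balcázar, Castro, Guijarro and Simon found a simpler characterization by the strong consistency dimension $d$. With $N=|\mathcal C|$, their main theorem [8, Theorem 2] reads

$$d\le \mathrm{LC}\le\lceil d\ln N\rceil+1. \tag{1}$$

Later work replaced $\ln N$ by the Littlestone dimension $L$ [21]. Chase and Freitag [14] obtained a bound exponential in $L$, and Hanneke, Livni and Moran [18] proved $\mathrm{LC}=O(dL\log d)$.

The adversary behind the lower bound in (1) chooses the target only after it has seen all the queries. It is not available when the learner tosses coins and the target is fixed beforehand, nor when the counterexamples are random. Maass [22] showed that coins alone save at most a factor of order $\log N$. Random counterexamples can save far more. If their distribution is known, every finite class is learnable with $O(\log N)$ expected queries [5], and even with $O(L)$ [15, 12]. (The recent bounds for randomized proper on-line learning [16] concern a different model, in which the instance is chosen without seeing the hypothesis drawn.)

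An intermediate teacher was considered in [8]. It draws counterexamples uniformly from a subdomain that the learner does not know, and it accepts any hypothesis that is correct on that subdomain. For $\mathcal H=\mathcal C$, it was shown there by means of the sphere number that this teacher makes no new class polynomially learnable. The case of hypotheses longer than the target was posed as an open problem.

Our first contribution is a form of (1) that holds for this teacher and every $\mathcal H$. Let $U_\delta$ be the number of queries that a randomized learner needs from it in order to fail with probability at most $\delta$. Theorem 3 states that

$$\frac{d}{1+\lfloor \ln N/\ln(1/\delta)\rfloor}\ \le\ U_\delta\ \le\ \mathrm{LC}\ \le\ \left\lceil \min\Big\{d,\ \frac{U_\delta}{1-\delta}\Big\}\cdot\ln N\right\rceil. \tag{2}$$

For $\delta<1/N$ the left-hand side is $d$, so (2) contains (1). For constant $\delta$, the right-hand side answers the open problem: this teacher saves at most a factor of order $\ln N$. The left-hand side is asymptotically attained for every fixed $\delta$, and the right-hand side can be smaller than that of (1) by a factor of order $\ln N$.

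Our second contribution is to determine how much coins and quantum queries can save, in terms that mention neither $N$ nor the domain. If $R$ randomized queries or $Q$ quantum queries suffice, then

$$\mathrm{LC}=O(R^2\log R)\qquad\text{and}\qquad \mathrm{LC}=O(Q^3\log (Q+1)).$$

Both bounds are attained, logarithms included. The proofs combine our lower bounds with the voting algorithm of [18], which we use unchanged. We also construct a class with an almost quadratic gap between deterministic and randomized learners when $\mathcal H=\mathcal C$. The closest results that we know concern membership queries. There the cubic simulation of Servedio and Gortler [23] carries the logarithm of the domain size as a factor, and Arunachalam, Gilani and Mande [6] recently proved it optimal.

We now fix the notation. The domain $X$ is finite, $\mathcal C\subseteq\mathcal H\subseteq 2^X$, and $N=|\mathcal C|\ge2$. Sets are identified with their characteristic functions. An *example* is a pair $(x,b)\in X\times\{0,1\}$, and $H$ *violates* it if $H(x)\ne b$. We call $H$ *consistent* with a set of examples if it violates none of them.

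For a representation class $\mathcal R$, let $\mathcal C_{n,m}$ be the class of concepts on strings of length $n$ that have size at most $m$. The setting of [8] is $\mathcal C=\mathcal C_{n,m}$ and $\mathcal H=\mathcal C_{n,M}$ with $M\ge m$. In that setting $\ln N=O(m)$.

A *mistake tree* is a complete binary tree with instances at its inner nodes and labels 0 and 1 on the two edges leaving each of them. It is required that the examples along each path be consistent with some concept of $\mathcal C$. In particular, the instances on a path are distinct. The largest depth of a mistake tree is $L$. The Vapnik–Chervonenkis dimension of $\mathcal C$ is denoted by $V$.

Let $C$ be the target and $D$ a distribution on $X$. The *$D$-teacher* answers YES to $H$ if the symmetric difference $C\oplus H$ has probability zero. Otherwise it draws a counterexample from $D$ conditioned on $C\oplus H$.

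Consider the least $q$ such that some randomized learner receives YES within $q$ queries with probability at least $1-\delta$, for every target and every teacher of a given kind. We denote it by

- $\mathrm{RLC}^{unif}_\delta$ for $D$-teachers with $D$ uniform on some subset of $X$ (this is $U_\delta$ above);
- $\mathrm{RLC}^{all}_\delta$ for $D$-teachers with arbitrary $D$;
- $\mathrm{RLC}^{adv}_\delta$ for teachers that accept only the target and may choose any counterexample, knowing all the queries made so far.

The target and the teacher are fixed before any coin is tossed, and the learner is not told $D$. The subscript is omitted when $\delta=1/3$. The definitions give

$$\mathrm{RLC}^{unif}_\delta\le \mathrm{RLC}^{all}_\delta\le \mathrm{RLC}^{adv}_\delta\le \mathrm{LC}. \tag{3}$$

## 2 The Strong Consistency Dimension and Random Counterexamples

Subsection 2.1 describes the strong consistency dimension as a covering number and collects the upper bounds that follow from its fractional version. Subsection 2.2 proves the main theorem, by extracting certificates from any learner that succeeds with uniform counterexamples. Subsection 2.3 removes the dependence on $N$.

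### 2.1 Certificates and Fractional Certificates

An *obstacle* is a set $S$ of examples with which no member of $\mathcal H$ is consistent. A *certificate* for $S$ is a subset of $S$ with which no member of $\mathcal C$ is consistent. The *strong consistency dimension* $d$ is the least number such that every obstacle has a certificate of at most $d$ examples.

As in [18], an obstacle may contain both $(x,0)$ and $(x,1)$. The only effect is to turn the value 1 of the original definition into 2. The upper bound in (1) needs this convention anyway, as $\mathcal C=\mathcal H=2^X$ shows.

A *fractional certificate* for $S$ assigns nonnegative weights to the examples of $S$ so that each $C\in\mathcal C$ violates examples of total weight at least 1. Let $\varphi$ be the least number such that every obstacle has a fractional certificate of total weight at most $\varphi$. Clearly $\varphi\le d$. The obstacle $\{(x,0),(x,1)\}$, for an instance $x$ on which two concepts differ, shows that $\varphi\ge2$.

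This relaxation is not a new idea. By linear programming duality it is a weighted form of approximate fingerprints [3, 4, 17]. Similar relaxations are used for Boolean functions [1] and for membership queries [6]. The next lemma restates known arguments in terms of $\varphi$. It uses two published results.

- *Voting* [18, Section 2.2]. For $0<\varepsilon<1/2$ there is a deterministic on-line algorithm that outputs a distribution $\mu$ on $\mathcal C$ before each example. On any sequence consistent with a member of $\mathcal C$, only $O((L/\varepsilon)\log(1/\varepsilon))$ examples are violated by a set of concepts whose current $\mu$-mass exceeds $\varepsilon$.
- *$\varepsilon$-nets* [19, 20]. Let $0<\varepsilon\le1/2$, and consider a family of subsets of a finite probability space with VC dimension at most $V$, where $V\ge 1$. Then some set of $O((V/\varepsilon)\log(1/\varepsilon))$ points meets every member of probability at least $\varepsilon$.

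**Lemma 1** *We have $\mathrm{LC}\le\lceil\varphi\ln N\rceil$, $\ \mathrm{LC}=O(\varphi L\log\varphi)$, and $d=O(\varphi V\log\varphi)$.*

**Proof.** For a distribution $\mu$ on $\mathcal C$, let $\mu(e)$ be the mass of the concepts that violate the example $e$. The set $\{e:\mu(e)<1/\varphi\}$ is not an obstacle. Otherwise it would have a fractional certificate $w$ of weight at most $\varphi$, and averaging over $\mu$ would give $1\le\sum_e w(e)\mu(e)<1$. Hence there is a hypothesis $H_\mu\in\mathcal H$ all of whose counterexamples satisfy $\mu(e)\ge1/\varphi$.

For the first bound, always query $H_\mu$ with $\mu$ uniform on the concepts consistent with the answers so far. After $t\ge1$ counterexamples, fewer than $Ne^{-t/\varphi}$ concepts remain. The target is among them, so $t<\varphi\ln N$. Counting the final query, at most $\lceil\varphi\ln N\rceil$ queries are made.

For the second bound, take $\mu$ from the voting algorithm with $\varepsilon=1/(2\varphi)$, query $H_\mu$, and feed the counterexample back. Every counterexample has $\mu(e)>\varepsilon$.

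For the third bound, let $S$ be an obstacle, and normalize a fractional certificate of weight at most $\varphi$ to a distribution on $S$. The sets $\{e\in S: C\text{ violates }e\}$, for $C\in\mathcal C$, have probability at least $1/\varphi$ and form a family of VC dimension at most $V$. A $(1/\varphi)$-net for them is a certificate. •

### 2.2 Uniform versus Arbitrary Counterexamples

Fix an obstacle $S$. For $H\in\mathcal H$, let $S(H)$ be the set of examples in $S$ that $H$ violates. This set is never empty. The *$S$-oracle* answers each query $H$ with a uniformly random member of $S(H)$. It has no target and never says YES. We show that a good learner makes it contradict any given concept with high probability.

**Lemma 2** *Let $A$ be a learner that attains $q=\mathrm{RLC}^{unif}_\delta$. Let $Z$ be the random set of examples that $A$ receives in $q$ queries to the $S$-oracle. Then each $C\in\mathcal C$ is consistent with $Z$ with probability at most $\delta$.*

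**Proof.** We may assume that, whatever the answers, $A$ continues until it has received YES or made $q$ queries. Let $S_C$ be the set of examples in $S$ that $C$ does not violate. If $S_C$ is empty, the probability in question is zero. Otherwise let $D$ be uniform on the instances occurring in $S_C$. Each of them occurs there with exactly one label. With target $C$, the $D$-teacher therefore answers $H$ with a uniform member of $S(H)\cap S_C$ whenever this set is nonempty.

Fix the coins of $A$. Consider a sequence $e_1,\dots,e_q\in S_C$ of answers that the $S$-oracle can give, and let $H_1,\dots,H_q$ be the corresponding queries. The probabilities of this sequence under the $S$-oracle and under the $D$-teacher are the two sides of

$$\prod_{i=1}^q\frac1{|S(H_i)|}\ \le\ \prod_{i=1}^q\frac1{|S(H_i)\cap S_C|}.$$

Sum over all such sequences and average over the coins. On the left we get the probability that $C$ is consistent with $Z$. None of the sequences contains YES, so on the right we get at most the failure probability of $A$ on $(C,D)$. This is at most $\delta$. •

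We can now prove the main result.

**Theorem 3** *Let $\mathcal C\subseteq\mathcal H$, $0<\delta<1$, and $k=1+\lfloor\ln N/\ln(1/\delta)\rfloor$. Then*

$$\max\Big\{\frac dk,\ (1-\delta)\varphi\Big\}\le \mathrm{RLC}^{unif}_\delta\le \mathrm{LC}\le\left\lceil\min\Big\{d,\ \frac{\mathrm{RLC}^{unif}_\delta}{1-\delta}\Big\}\cdot\ln N\right\rceil .$$

**Proof.** Let $S$ be any obstacle, and let $q$ and $Z$ be as in Lemma 2.

Take the union of $k$ independent copies of $Z$. It is a subset of $S$ with at most $kq$ elements. The expected number of concepts consistent with it is at most $N\delta^k<1$. So some outcome is a certificate for $S$, and $d\le kq$.

Next, give each $e\in S$ the weight $\Pr[e\in Z]/(1-\delta)$. The total weight is at most $q/(1-\delta)$. For each $C\in\mathcal C$, Lemma 2 yields

$$\sum_{e\in S:\ C\text{ violates }e}\Pr[e\in Z]\ \ge\ \Pr[C\text{ is not consistent with }Z]\ \ge\ 1-\delta .$$

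The weights thus form a fractional certificate, and $\varphi\le q/(1-\delta)$.

The middle inequality is part of (3). The last one follows from Lemma 1, since $\varphi\le\min\{d,q/(1-\delta)\}$. •

For a representation class, Theorem 3 shows that $d$ and LC are both within a factor $O(m)$ of $\mathrm{RLC}^{unif}$, whatever the hypothesis size $M$. This answers the question at the end of [8].

**Corollary 4** *Allow hypotheses of size polynomial in $n$ and $m$. The following are equivalent for a representation class $\mathcal R$.*

1. *$\mathcal R$ has polynomial strong certificates, that is, $d$ is polynomially bounded for some polynomial hypothesis size.*
2. *A deterministic learner learns $\mathcal R$ with polynomially many equivalence queries against an adversary.*
3. *A randomized learner learns $\mathcal R$ with polynomially many queries, with probability at least $2/3$, from every teacher that is uniform on a subdomain.*

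Theorem 3 remains true if the learner may also request random examples drawn from $D$, each counted as a query. The $S$-oracle answers such a request with a uniform member of $S$, and in Lemma 2 the request contributes factors $1/|S|\le1/|S_C|$. So the lower bounds also apply to the model of EQ-learning from samples in [8], with the sample size added to the number of queries.

### 2.3 Bounds that Do Not Depend on the Size of the Class

To eliminate $N$, we combine Theorem 3 with lower bounds in terms of $V$ and $L$. Bounds of this kind are known for the expected number of queries [5, 12]. We prove the versions that we need.

Fix a mistake tree of depth $L$ and identify its leaves with $\{0,1\}^L$. For each leaf $z$, choose a concept $C_z$ consistent with the path to $z$. A hypothesis $H$ determines a leaf $y(H)$, reached from the root by following the labels that $H$ assigns. The *prefix teacher* for $z$ says YES if $y(H)=z$. Otherwise it returns the example on the path to $z$ at the node where the two paths separate. This is the decision-tree teacher of [12].

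**Theorem 5** *Let $U=\mathrm{RLC}^{unif}$ and $R=\mathrm{RLC}^{all}$. Then $d=O(U^2\log U)$ and $\mathrm{LC}=O(R^2\log R)$.*

**Proof.** Theorem 3 gives $2\le\varphi\le 3U/2\le 3R/2$. By Lemma 1, it suffices to show $V\le12U$ and $L\le3R$.

Let $D$ be uniform on a shattered set of $V$ instances, and choose a target whose labels on this set are uniformly random. Call a hypothesis *close* if it errs on fewer than $V/4$ of these instances. By Hoeffding's inequality, a fixed hypothesis is close with probability at most $e^{-V/8}$.

Fix the learner's coins. There are at most $V^i$ sequences of $i$ counterexamples, and each determines the next hypothesis. For any target to which none of the first $i$ hypotheses is close, such a sequence has probability at most $(4/V)^i$. So hypothesis $i+1$ is the first close one with probability at most $4^ie^{-V/8}$. An accepted hypothesis is close. Summing over $i<U$ gives $2/3\le 4^Ue^{-V/8}/3$, whence $V\le12U$.

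For the second bound, take the target $C_z$. Let $D$ be supported on the path to $z$, with probability proportional to $\alpha^j$ at depth $j$, where $0<\alpha<1$. On each query, the $D$-teacher agrees with the prefix teacher with probability at least $1-\alpha$. Letting $\alpha\to0$, we see that a learner attaining $R$ also succeeds against every prefix teacher with probability at least $2/3$.

Now choose $z$ uniformly and fix the coins. A counterexample to $H$ discloses the longest common prefix of $y(H)$ and $z$, together with one more bit of $z$. The answer YES discloses all of $z$. Given the answers so far, $z$ is uniform among the extensions of the longest disclosed prefix. The next query lengthens this prefix by more than $i$ bits with probability at most $2^{-i}$, and hence by at most 2 bits on average. Success requires length $L$, so $2L/3\le2R$. •

By (3), the bound on LC also holds with $R=\mathrm{RLC}^{adv}$. It fails with $U$ in place of $R$. To see this, let $X$ consist of the binary strings of length at most $r$, and let $\mathcal C=\mathcal H$ contain, for each string, the set of its prefixes. Then $\mathrm{LC}> L\ge r$. Consider the learner that queries the concept of the longest counterexample so far, starting from the empty string. If $j\ge 1$ instances of the uniform teacher's subdomain are misclassified, the next such number is uniform on $\{0,\dots,j-1\}$. Its expectation is at least halved by each query, so $U=O(\log r)$.

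## 3 Equivalence queries in superposition

An obstacle also serves as a teacher without a target for quantum learners.

An *answer table* for $C$ is a function $F$ on $\mathcal H$ such that $F(C)=\mathrm{YES}$ and $F(H)$ is a labeled counterexample for every $H\ne C$. Answers are encoded as bit strings, and a quantum query is the map $|H,v\rangle\mapsto|H,v\oplus F(H)\rangle$. Let QLC be the least number of queries with which a quantum algorithm outputs $C$ with probability at least $2/3$, for every $C\in\mathcal C$ and every answer table for $C$. Thus $1\le\mathrm{QLC}\le\mathrm{RLC}^{adv}$.

We use two standard tools.

- *The hybrid argument* [10]. Run an algorithm with a function $F_0$ as its oracle. Let $p_t$ be the squared amplitude that query $t$ places on the hypotheses where $F_0$ and $F$ differ. Replacing $F_0$ by $F$ changes the final state by at most $2\sum_t\sqrt{p_t}$ in norm. The probability of any output therefore changes by at most this amount.
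- *The spectral adversary bound* [9, 24]. Let $\Gamma\neq 0$ be a nonnegative symmetric matrix indexed by answer tables, which vanishes on pairs with the same target. Obtain $\Gamma_H$ by setting to zero the entries whose two tables agree at $H$. Then $\mathrm{QLC}=\Omega(\|\Gamma\|/\max_H\|\Gamma_H\|)$, where $\|\cdot\|$ is the spectral norm.

The first inequality below is the counterpart, for equivalence queries, of the square-root bounds for membership queries in [23, 6].

**Theorem 6** *Let $Q=\mathrm{QLC}$. Then $\varphi\le144Q^2+1$ and $L=O(Q)$. Consequently,*

$$\mathrm{LC}=O(Q^2\ln N)\qquad\text{and}\qquad \mathrm{LC}=O(Q^3\log(Q+1)).$$

**Proof.** Let $S$ be an obstacle, and choose $F_0(H)\in S(H)$ for every $H$. Run an optimal algorithm with the oracle $F_0$. For $e\in S$, let $w(e)$ be the squared amplitude on $\{H:F_0(H)=e\}$, summed over the $Q$ queries. Then $\sum_e w(e)=Q$. Let $w_C$ be the total weight of the examples that $C$ violates.

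If $C$ does not violate $F_0(H)$, then $F_0(H)$ is a correct answer to $H$ for the target $C$. So $C$ has an answer table that differs from $F_0$ only where $C$ violates $F_0(H)$.

With the oracle $F_0$, at most one concept is output with probability greater than $1/2$. For every other $C$, passing to its table raises the probability of the output $C$ by at least $1/6$. The hybrid argument and the Cauchy–Schwarz inequality give $1/6\le2\sqrt{Qw_C}$, that is, $144Qw_C\ge1$. Multiply $w$ by $144Q$. If there is an exceptional concept, add weight 1 to an example of $S$ that it violates. The result is a fractional certificate of weight at most $144Q^2+1$.

To bound $L$, we use the mistake tree of Subsection 2.3. Let $F_z$ be an answer table for $C_z$ that follows the prefix teacher whenever $y(H)\ne z$. The concepts $C_z$ are distinct. For distinct leaves $z,z'$ whose longest common prefix has length $j$, put $\Gamma[z,z']=2^{-(L-1-j)}$, and put zeros on the diagonal. Each $j$ contributes 1 to each row sum, so $\|\Gamma\|=L$.

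Fix $H$ and write $y=y(H)$. For $0\le j<L$, let $b_j$ be the nonnegative unit vector that is uniform on the leaves beginning with $y_1\cdots y_{j+1}$. Define $a_j$ in the same way, with the bit $y_{j+1}$ flipped. If $y$ does not begin with the longest common prefix of $z$ and $z'$, then $F_z(H)=F_{z'}(H)$. Hence, entry by entry,

$$0\le\Gamma_H\le\sum_{j=0}^{L-1}\big(a_jb_j^{\top}+b_ja_j^{\top}\big).$$

The vectors $a_j$ have disjoint supports and are therefore orthonormal. The Gram matrix of the $b_j$ has entries $2^{-|i-j|/2}$, so its row sums are less than $1+2/(\sqrt2-1)<6$. It follows that $\|\sum_j a_jb_j^{\top}\|\le\sqrt6$ and $\|\Gamma_H\|\le2\sqrt6$. The adversary bound gives $L=O(Q)$.

Both bounds on LC now follow from Lemma 1. •

**Corollary 7** *A representation class is learnable with polynomially many quantum equivalence queries of polynomial size iff it has polynomial strong certificates.*

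## 4 Two Extremal Classes and their Applications

Subsection 4.1 shows that Theorems 3, 5 and 6 are optimal, using a hypothesis class larger than the target class. Subsection 4.2 treats $\mathcal H=\mathcal C$, which needs a different idea. The randomized learners of this section work against an adversary, and hence against all the teachers in (3).

Both constructions fit the setting of representation classes. One gives short names to the members of $\mathcal C$ and long names to the other hypotheses, and pads the domain with instances that every hypothesis labels 0.

### 4.1 Hypotheses Longer than the Target

Random sets are the usual way to separate a covering number from its fractional version; see for instance [20]. We choose the parameters so that the sets are also almost disjoint. A target is then hard to hit deterministically, easy to hit at random, and easy to identify once it has been hit. A similar division into a search stage and an identification stage is used for membership queries in [6].

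**Lemma 8** *Let $a$ be a sufficiently large integer, let $\ell$ be an integer with $4\le\ell\le a$, and let $|X|=\lceil a^{3/2}\ell\rceil$. There is a class $\mathcal C$ of $a^\ell$ subsets of $X$ with the following properties.*

*(A) Every concept has at least $(1-a^{-1/8})|X|/a$ elements.*

*(B) Any two concepts share fewer than $6\ell$ elements.*

*(C) Every set of at most $t=\lfloor(a-1)(\ell-3)\ln a\rfloor$ instances is disjoint from some concept.*

**Proof.** Draw $a^\ell$ sets, putting each instance into each set independently with probability $1/a$. By Chernoff's bound, (A) fails with probability at most $a^\ell\exp(-a^{1/4}\ell/2)$.

Since $|X|\le2a^{3/2}\ell$, two given sets share at least $6\ell$ elements with probability at most

$$\binom{|X|}{6\ell}a^{-12\ell}\le\Big(\frac{2e}{6\sqrt a}\Big)^{6\ell}\le a^{-3\ell}.$$

So (B) fails with probability at most $a^{-\ell}$.

We have $t\le|X|$. One random set misses $t$ given instances with probability $(1-1/a)^t\ge e^{-t/(a-1)}\ge a^{3-\ell}$. So (C) fails with probability at most $|X|^t\exp(-a^3)$, where $t\ln|X|=O(a^2\ln^2a)$.

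All three bounds tend to zero as $a$ grows, uniformly in $\ell$. For large $a$, properties (A) and (B) also imply that the sets are distinct. •

**Theorem 9** *Let $\mathcal C$ be as in Lemma 8, and let $\mathcal H$ consist of all nonempty subsets of $X$. Then*

$$d>(a-1)(\ell-3)\ln a,\qquad \mathrm{RLC}^{adv}_\delta\le\left\lceil\frac{a\ln(1/\delta)}{1-a^{-1/8}}\right\rceil+6\ell,\qquad \mathrm{QLC}=O(\sqrt a+\ell).$$

**Proof.** The set $X\times\{0\}$ is an obstacle. By (C), its certificates have more than $t$ elements.

The randomized learner first queries singletons $\{x\}$, with $x$ chosen independently and uniformly, until it receives a positive example. The only possible negative answer is $(x,0)$, and no concept is a singleton. So a positive example is forced whenever $x$ lies in the target. By (A), the first term in the stated bound suffices for this stage with probability at least $1-\delta$.

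The learner then repeatedly queries the set of positive instances found so far. This is a nonempty subset of the target, so each answer is YES or a new positive instance. Once $6\ell$ positive instances are known, (B) determines the target, and one more query finishes. This stage takes at most $6\ell$ queries.

A quantum learner searches for an $x$ with $F(\{x\})\ne(x,0)$. By (A), a fraction $\Omega(1/a)$ of the instances qualify. Quantum search with an unknown number of solutions [11] finds one with probability at least $2/3$ in $O(\sqrt a)$ queries. For such an $x$, the answer $F(\{x\})$ is a positive example, and the second stage proceeds as before. •

**Corollary 10** *Each of the following holds along some sequence of pairs $(\mathcal C,\mathcal H)$ with $d\to\infty$.*

1. *For every fixed $\delta$, with $k$ as in Theorem 3,*
$$\mathrm{RLC}^{unif}_\delta=(1+o(1))\frac dk\qquad\text{and}\qquad \mathrm{LC}\ge(1-o(1))\frac{\ln N}{\ln(1/\delta)}\,\mathrm{RLC}^{adv}_\delta .$$
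2. *$\mathrm{LC}\ge d=\Omega(R^2\log R)$, where $R=\mathrm{RLC}^{adv}$.*
3. *$\mathrm{LC}\ge d=\Omega(Q^3\log (Q+1))$ and $d=\Omega(Q^2\ln N)$, where $Q=\mathrm{QLC}$.*

**Proof.** For the first and third statements, take $\ell=\lfloor\sqrt a\rfloor$ and let $a\to\infty$. Since $\ln N=\ell\ln a$, Theorem 9 gives

$$d\ge(1-o(1))\,a\ln N,\qquad \mathrm{RLC}^{adv}_\delta\le(1+o(1))\,a\ln(1/\delta),\qquad Q=O(\sqrt a).$$

Also $k=(1+o(1))\ln N/\ln(1/\delta)$. The claims follow from these estimates, (1), (3) and Theorem 3. For the second statement take $\ell=a$, which gives $d=\Omega(a^2\log a)$ and $R=O(a)$. •

### 4.2 Hypotheses from the Target Class

In the previous example the randomized complexity is far below $d$. This cannot happen when $\mathcal H=\mathcal C$, because then $\mathrm{RLC}^{unif}_\delta\ge(1-\delta)d$ [8, Corollary 18]. Nevertheless, coins can give an almost quadratic saving.

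Our learner uses the bandit algorithm Exp3 [7], in the form of [13, Theorem 3.1]. In each of $r$ rounds, an opponent assigns rewards in $[0,1]$ to $K$ arms, possibly depending on the past. The algorithm then draws one arm and sees only the reward of that arm. For every fixed arm, the expected total reward of the algorithm is at least the expected total reward of that arm minus $\sqrt{2rK\ln K}$.

**Theorem 11** *For every integer $K\ge2$ there is a class $\mathcal C=\mathcal H$ with*

$$\mathrm{LC}>K^2,\qquad \mathrm{RLC}^{adv}=O(K\log^4K),\qquad K\le\log_2N=O(K\log K).$$

**Proof.** Let $T=K^2$. An instance is a tuple $u=(u_1,\dots,u_K)$ of binary strings of a common length $|u|\le T$. For $1\le i\le K$, and for a binary string $z$ of length at most $T$ with at most $K$ ones, define

$$C_{i,z}=\{u: u_i\text{ is a prefix of }z\}.$$

These sets form $\mathcal C$, and $2^K\le N\le K(T+1)^{K+1}$. The tuple of empty strings belongs to every concept.

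*The adversary.* It keeps a tuple $u$, initially of length 0. On the query $C_{i,z}$ it acts as follows.

- If $u_i$ is not a prefix of $z$, it leaves $u$ unchanged.
- If $u_i0$ is a prefix of $z$, it appends 1 to $u_i$ and 0 to the other strings.
- In the remaining case, it appends 0 to all the strings.

In each case $u\notin C_{i,z}$ afterwards, and the adversary returns $(u,1)$. After $T$ queries, $u$ contains at most $K^2$ ones in all. Some $u_i$ therefore has at most $K$ ones, and $C_{i,u_i}$ is consistent with every answer. Thus $\mathrm{LC}>T$.

*The learner.* Put $b=\lfloor\log_2(T+1)\rfloor+1$ and $r=\lceil72\,b^2K\ln K\rceil$. The learner runs $b$ copies of Exp3, numbered $s=0,\dots,b-1$, with independent coins for $r$ rounds.

At the start of a round, let $u$ be a longest positive instance received so far (initially the tuple of empty strings), and let $t=|u|$. Both stay fixed during the round. Each copy $s$ in turn draws an arm $i$, and the learner queries

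$$C_{i,\,u_i0^{2^s-1}}.$$

The reward is 1 if the answer is YES or a positive instance of length at least $t+2^s$, and 0 otherwise. If the string in the subscript is too long or has too many ones, the query is skipped and the reward is 0.

For the analysis, let the learner complete the round in which the first YES arrives, with the teacher continuing to answer correctly. Set all rewards in later rounds to 0. A round is *active* if no earlier round contained a YES. After fixing any coins of the teacher, the rewards of all $K$ arms are determined by the past before each draw. So the guarantee for Exp3 applies to every copy.

*The arm of the target.* Let the target be $C_{i^*,z}$. In an active round, $u_{i^*}$ is a prefix of $z$. Let $g$ be the largest integer such that $u_{i^*}0^{g-1}$ is a prefix of $z$. Then $1\le g<2^b$.

Suppose that $2^s\le g$. The query of copy $s$ for the arm $i^*$ is then a concept contained in the target. Any counterexample $v$ is positive, and $v_{i^*}$ is a prefix of $z$ longer than $t+2^s-1$. Hence the arm $i^*$ has reward 1 for copy $s$.

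Let $r_s$ be the number of active rounds with $g\ge2^s$. We have shown that the total reward of the arm $i^*$ for copy $s$ is at least $r_s$. Note that $r_0$ counts all the active rounds and that $r_b=0$.

*The reward of the learner.* Call an active round *good* if some copy $s$ with $2^{s+1}>g$ earns reward 1, on whichever arm. In a good round, either YES arrives or $t$ grows by more than $g/2$.

The number $p=t+g$ is either the position of a one in $z$ or equal to $|z|+1$, so it takes at most $K+1$ values. From one good round to the next with the same $p$, the gap $g=p-t$ is more than halved. There are thus at most $b$ good rounds for each $p$, and at most $(K+1)b$ in all.

Whenever copy $s$ earns a reward, either $g\ge2^{s+1}$ or the round is good. Its total reward is therefore at most $r_{s+1}+(K+1)b$. Comparing with the arm $i^*$ gives

$$\mathbb E\,r_s-\mathbb E\,r_{s+1}\le(K+1)b+\sqrt{2rK\ln K}.$$

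Summing over $s$, we obtain

$$\mathbb E\,r_0\le(K+1)b^2+b\sqrt{2rK\ln K}\le\frac r6+\frac r6 .$$

If the learner fails, then $r_0=r$. By Markov's inequality this has probability at most $1/3$. The number of queries is at most $rb=O(K\log^4K)$. •

Thus, even when hypotheses may be no longer than the target, the exponent 2 in the bound on LC in Theorem 5 is optimal. In the same setting, the factor $\ln N$ in Theorem 3 is optimal up to a factor $O((\log\log N)^5)$.

Two questions remain open for $\mathcal H=\mathcal C$. We do not know the exact logarithmic factors in the gap between deterministic and randomized learners. For quantum learners, Theorems 6 and 11 place the optimal exponent between 2 and 3.
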